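# The Privacy Limit of Covariant Obfuscation for Random Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariant obfuscation transforms a prompt and a language model together, so that a server can generate text without reading it. Known attacks exploit particular transformations and leave open whether a better one would be secure. We determine the best privacy that any transformation can give against a computationally unbounded server, for random language models whose next-token distributions are i.i.d. and bounded away from zero.

Let $H$ and $D$ be the entropy and redundancy per token, and let $N$ be the size of the obfuscated output vocabulary. Suppose that responses are long, that prompt and key lengths are subexponential in the response length, and that prompts come from a diffuse distribution that the client can sample. At vanishing per-token KL error, measured conditionally on the key, the smallest achievable probability that the server recovers the whole prompt is
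$$1\Big/\Big\lfloor \frac{\log N-H}{D}\Big\rfloor ,$$
whenever the ratio is a non-integer above one. For large $N$ and responses of length $N^{o(1)}$, a token-by-token scheme attains the optimum $(1+o(1))D/\log N$. When the next-token distributions are random shuffles of one profile, we also find the large-$N$ optimum at every sufficiently small positive error. It is attained by raising the sampling temperature.

## 1 Introduction

Clients of hosted large language models (LLMs) often want to keep their prompts from the host. Lin et al. [1] introduced covariant obfuscation for this purpose. Their system, AloePri, permutes the vocabulary and transforms the weights to conceal the permutation. Methods of this kind work under three constraints:

1. **Accuracy Constraint.** The decoded response should be distributed nearly as the original model's response.
2. **Interface Constraint.** The server emits one token from a fixed vocabulary for each response token, without further interaction.
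3. **Client Constraint.** The client may compute heavily offline, but its decoding key is much smaller than the model.

Lin et al. give an information-theoretic privacy analysis and report token recovery below 5% on their largest model. Gu et al. [2] later recovered almost all tokens from an invariant of the transformed weights, and proposed a new transformation as a remedy. Neither work bounds what the best transformation could achieve.

In this paper, we prove such a bound for random language models and match it by construction. The server knows the distribution of its own output. We show that every prompt for which this output decodes to an accurate response consumes $D$ of the $\log N$ nats carried by a token. Sampling consumes another $H$ nats, which all candidates share. Hiding a prompt among $k$ candidates therefore requires
$$\log N\ \ge\ H+kD .$$

For illustration, take a random model with $H=2$ and $D=5.5$, in the limit of long responses and vanishing error. With 150,000 tokens, the prompt is identified uniquely. Two candidates need about 440,000 tokens, and a recovery probability of 5% needs about $e^{112}$.

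Our contributions are the following:

- We prove a lower bound on prompt recovery for random models. It allows arbitrary prompt encoders, arbitrary model transformations, and keys computed from the model. The response length need only be logarithmic in the key and prompt lengths. (Section 4)
- For every model with next-token probabilities bounded away from zero, we construct two schemes that carry $k$ responses in one token stream. (Section 5)
- We show that the bounds match in the regimes stated in the abstract. We also derive a lower bound on the Rényi-metric privacy budget of [1] for random models. (Section 6)

## 2 Related Works

### 2.1 Methods based on Obfuscation

**Token Substitution.** AloePri [1] and the remedy of Gu et al. [2] decode with a permutation. Nomenclator [3] assigns several codes to a token, but protects only against observers other than the host. Our lower bound covers all these forms of decoder. The attack in [2] is efficient and works on trained models. Ours is not efficient and is proved for random models, but it applies to every transformation.

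**Decoys.** Liu et al. [4] hide a query among dummies and download every answer. Hammer's higher-order homophonic ciphers [5] give one ciphertext several readings by using tuples of letters as symbols. With $n$ plaintext tokens, both approaches correspond to $N=n^k$. We reduce the growth factor per candidate from $n$ to $e^D$.

### 2.2 Bounds based on Information Theory

**Secrecy and Retrieval.** Counting spurious readings through redundancy goes back to Shannon [6] and Hellman [7]. The closest lower bounds concern single-server private information retrieval [8] and its weakly private [9] and lossy [10] versions. There, too, the download grows with the number of candidates. Those bounds assume that the client holds no information about the database, and side information can defeat them [11]. In covariant obfuscation the client reads the entire model before choosing its key. Handling such keys is the main step of our lower bound.

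**Proof Techniques.** We adapt the deletion method of Rödl and Ruciński, as developed in [12], to trees of contexts. Our constructions use likelihood encoding [13] with a truncation argument familiar from importance sampling [14]. The function $E_0$ below is Gallager's [15].

## 3 Preliminaries

### 3.1 System Model

Let $V$ be a vocabulary of size $n\ge2$. A model $f$ assigns to each context $u$ a distribution $p_u$ on $V$, called its *row*. A prompt $x\in V^\ell$ produces a response $y\in V^T$ with probability
$$f_x(y)=\prod_{t=1}^T p_{(x,y_{<t})}(y_t).$$
We also write $f_x(v)$ for the probability of a prefix $v$. The client's prompt $X$ has a fixed distribution $P$, with collision probability $\chi=\sum_xP(x)^2$.

**Definition 1 (Scheme).** Fix $N\ge2$ and a family $\Psi$ of at most $e^\sigma$ maps $[N]^T\to V^T$. Given $f$ and $X$, a scheme randomly produces a *view* for the server and a decoder $\psi\in\Psi$ for the client. The view determines a distribution $Q$ on $[N]^T$. The server returns a fresh sample of $Q$, and the client applies $\psi$. The *error* is
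$$\delta=\frac1T\,\mathbb E\,\mathrm{KL}(\psi Q\,\|\,f_X),$$
where $\psi Q$ is the image of $Q$ under $\psi$. A scheme is *token-wise* if its decoders apply one map $[N]\to V$ at every position.

We call $\sigma$ the key length. The family $\Psi$ is fixed before the model is drawn, but the choice of $\psi$ may depend on the model and the prompt. The size of the view is unrestricted.

In the notation of [1], the view is $(\phi_\Theta(\theta),\phi_X(x))$ and the decoder is $\psi_Y$. The error plays the role of their commutation error, with outputs compared after decoding. For AloePri, $N=n$, $\sigma=\log n!$, and $\delta$ is the average KL divergence between the decoded and original next-token distributions.

### 3.2 Threat Model

The server is honest but curious, is computationally unbounded, and knows $f$, $P$ and the scheme. The *recovery probability* $g$ is its best probability of guessing $X$ exactly from the view. A lower bound on $g$ also bounds the expected fraction of recovered tokens from below.

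### 3.3 Notations

Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, and $\mathrm{TV}$ is total variation distance. We use the variational inequalities
$$\mathrm{Ent}(Q)+\mathbb E_Q\Phi\le\log\sum_r e^{\Phi(r)},\qquad \mathbb E_q\Phi\le \mathrm{KL}(q\|p)+\log\mathbb E_pe^{\Phi}.\tag{1}$$
Both follow from the nonnegativity of KL divergence.

### 3.4 Random Language Model

Let $\pi$ be any law on rows whose entries are at least $e^{-\beta}$, for a finite $\beta$. A *random model* draws its rows independently from $\pi$. For $p\sim\pi$, define
$$\nu=\mathbb E\,p,\qquad H=\mathbb E\,\mathrm{Ent}(p),\qquad D=\mathbb E\,\mathrm{KL}(p\|\nu)=\mathrm{Ent}(\nu)-H.$$
Thus $\nu$ is the unigram distribution, and $D$ is the mutual information between a row and the token sampled from it. We assume $D>0$. For $0<\rho\le1$, put
$$H_\rho=-\frac1\rho\log\mathbb E\sum_{a\in V}p(a)^{1+\rho},\qquad E_0(\rho)=-\log\sum_{a\in V}\Big(\mathbb E\,p(a)^{1/(1+\rho)}\Big)^{1+\rho}.$$
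Differentiating at zero gives $H_\rho\to H$ and $E_0(\rho)/\rho\to D$ as $\rho\to0$. Call $\rho$ *admissible* if $2E_0(\rho)\le H_1$. Since $H_1>0$, all sufficiently small $\rho$ are admissible.

## 4 A Lower Bound for Covariant Obfuscation

### 4.1 Definition and Property

Fix an admissible $\rho$ and $\eta\in(0,1)$. Set
$$K=\lceil T\log N\rceil+1,\quad m=\big\lceil K(\ell\log n+\sigma+1)+\log(1/\eta)\big\rceil,\quad \lambda=\log\frac{6mT^2n^2}{\eta}.$$
For a distribution $Q$ on $[N]^T$, define the error and the *score* of a prompt $x$ by
$$\delta_Q(x)=\frac1T\min_{\psi\in\Psi}\mathrm{KL}(\psi Q\|f_x),\qquad s_Q(x)=\frac1\rho\max\Big\{0,\ E_0(\rho)-\delta_Q(x)-\frac\lambda T\Big\}.$$

**Theorem 1 (Score Budget).** A random model determines a set of *regular* prompts, which contains each fixed prompt with probability at least $1-2\eta$. With probability at least $1-\eta$, every distribution $Q$ on $[N]^T$ satisfies
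$$\sum_{x\text{ regular}}s_Q(x)\ \le\ \log N-\frac{\mathrm{Ent}(Q)}{T}.$$

The proof is in Appendix A. Its idea is that a key can be fitted to the model along only about $m$ response paths. An accurate sampler leaves those paths early, so the key length enters only through $\log m$.

### 4.2 The Attack

The server computes $Q$ from its view and guesses each regular prompt $x$ with probability $s_Q(x)/\log N$. By Theorem 1, these probabilities sum to at most one.

**Corollary 1.** With probability at least $1-3\sqrt\eta$ over a random model, every scheme with decoders in $\Psi$ satisfies
$$g\ \ge\ \frac{(1-\sqrt\eta)\,E_0(\rho)-\delta-\lambda/T}{\rho\,\log N}.$$

**Remark.** Our proofs use only $KmT$-wise independence of the rows. If $\pi$ is uniform on a fixed list whose length is a power of two, the rows can be selected by a random polynomial of degree below $KmT$ over a large enough binary field. The resulting models have size and evaluation time polynomial in $\ell,T,\sigma,\log N$ and $\log(1/\eta)$.

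## 5 Matching Constructions

In this section $f$ is any fixed model and $\mu$ is a reference distribution on $V$. All rows and $\mu$ have entries at least $e^{-\beta}$.

### 5.1 Overview

The client draws $k-1$ decoys from $P$ and inserts its prompt at a secret uniform index $I$. It sends the resulting prompts $X^1,\dots,X^k$. Each server output has $k$ readings, and the client takes reading $I$.

The view is independent of $I$, and the real prompt coincides with a decoy with probability at most $(k-1)\chi$. Hence
$$g\le 1/k+(k-1)\chi.\tag{2}$$
It remains to make all $k$ readings accurate with far fewer than $n^k$ tokens.

### 5.2 Offline Model Obfuscation

**Block Scheme.** Suppose that the entries of $\mu$ are multiples of $2^{-b}$. To define a decoder $\psi_j$, write $r\in[N]^T$ in binary and apply a uniformly random affine map over $\mathbb F_2$ with $bT$ output bits. Convert each group of $b$ bits to a token so that uniform bits give $\mu$. Draw $\psi_1,\dots,\psi_k$ independently and publish them. For fixed $N$ and $\mu$, the key length is $O(T^2)$.

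**Token-wise Scheme.** Give each token $r\in[N]$ an independent public label $\Gamma_r\sim\mu^{\otimes k}$, and set $\psi_j(r)=\Gamma_r(j)$. Reserve $T$ disjoint groups of $\lfloor N/T\rfloor$ tokens, one for each response position.

### 5.3 Online Inference

In the block scheme, the server samples the whole response from
$$Q(r)\ \propto\ \prod_{j=1}^k\frac{f_{X^j}(\psi_j(r))}{\mu^{\otimes T}(\psi_j(r))}.$$
This may take time exponential in $T$.

In the token-wise scheme, let $p_1,\dots,p_k$ be the rows at the $k$ current decoded contexts. At step $t$, the server samples a token $r$ from group $t$ with probability proportional to
$$\prod_{j=1}^k\frac{p_j(\Gamma_r(j))}{\mu(\Gamma_r(j))}.\tag{3}$$
For a transformer, this runs $k$ copies of the body side by side. The embedding and head vectors of $r$ concatenate those of its $k$ readings, and its bias is $-\sum_j\log\mu(\Gamma_r(j))$. The $k$ softmax normalizers cancel, so (3) is an ordinary masked softmax.

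### 5.4 Accuracy Analysis

Let $(X^j,Y^j)$, $j\le k$, be independent runs with $X^j\sim P$ and $Y^j\sim f_{X^j}$. Both theorems are proved in Appendix B.

**Theorem 2 (Block Scheme).** Put
$$\Theta=-\log\mu^{\otimes T}(Y^1)+\sum_{j=2}^k\log\frac{f_{X^j}(Y^j)}{\mu^{\otimes T}(Y^j)}.$$
For every $\gamma>0$, the block scheme satisfies
$$\mathbb E\,\mathrm{TV}(\psi_IQ,f_X)\le2\Pr[\Theta>T(\log N-\gamma)]+e^{-\gamma T/2}.$$

**Theorem 3 (Token-wise Scheme).** Put $\bar D=\max_t\mathbb E\,\mathrm{KL}(p_{(X^1,Y^1_{<t})}\|\mu)$. If $\zeta\in(0,1)$ and
$$\log N\ \ge\ k\bar D+\beta\sqrt{2k\log(1/\zeta)}+\beta+\log(2T/\zeta^2),$$
then the token-wise scheme satisfies $\mathbb E\,\mathrm{TV}(\psi_IQ,f_X)\le3T^2\zeta$.

## 6 Security Analysis

We now return to random models with a fixed law $\pi$. The proofs are in Appendix C.

### 6.1 The Optimum for a Fixed Vocabulary

**Theorem 4.** Fix $N$ with $\kappa=(\log N-H)/D\ge1$, and let $k=\lfloor\kappa\rfloor$. Let $T\to\infty$ with $\log(\ell+\sigma)=o(T)$. There is a constant $\delta_0=\delta_0(\pi,N)>0$ such that the following hold with probability $1-o(1)$ over the model.

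(a) Every scheme with decoders in $\Psi$ has $g\ge(1-\delta/\delta_0-o(1))/k$.

(b) If $\kappa$ is not an integer and $\chi\to0$, a block scheme has error $o(1)$ and $g\le1/k+o(1)$.

In particular, if $H+D\le\log N<H+2D$, every scheme with vanishing error reveals the whole prompt with probability tending to one. This includes $N=n$ when $\nu$ is uniform. The optimal scheme has a public model transformation, so keeping the transformation secret does not improve the limit.

### 6.2 The Privacy–Accuracy Trade-off

Call $\pi$ *shuffled* if a row is a uniformly random permutation of a fixed nonuniform profile $p^*$. Let $p^*_\rho\propto(p^*)^{1/(1+\rho)}$ be this profile at temperature $1+\rho$, and put
$$\delta_\rho=\mathrm{KL}(p^*_\rho\|p^*),\qquad R_\rho=\log n-\mathrm{Ent}(p^*_\rho).$$
By continuity, the values $\delta_\rho$ for admissible $\rho$ cover all sufficiently small positive errors.

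**Theorem 5.** Let $N\to\infty$ with $T=N^{o(1)}$, $\log(\ell+\sigma)=o(T)$ and $T^2\chi\to0$. Let $\Psi$ contain all token-wise decoders. Take either

- $(\delta^*,R)=(0,D)$, for any $\pi$; or
- $(\delta^*,R)=(\delta_\rho,R_\rho)$, for shuffled $\pi$ and a fixed admissible $\rho$.

Fix any sequence of error bounds tending to $\delta^*$. With probability $1-o(1)$ over the model, every scheme meeting the bound has
$$g\ge\frac{R-o(1)}{\log N},$$
and some token-wise scheme has error at most $\delta^*+o(1)$ and $g\le(R+o(1))/\log N$.

For example, the hypotheses hold with uniform prompts, $T=\ell=\lceil\log^2N\rceil$ and $\sigma=N\log n$.

### 6.3 Rényi-metric Differential Privacy

Let $d(x,x')$ be the least number of vocabulary transpositions taking $x$ to $x'$. Following [1], a scheme has *budget* $\epsilon$ if the order-2 Rényi divergence between its views on $x$ and $x'$ is always at most $\epsilon\,d(x,x')$. Theorem 4 of [1] states that model obfuscation lowers the budget of the exponential mechanism. The next result limits that gain at a given accuracy.

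**Corollary 2.** Let $P$ be uniform on prompts of $\ell\le n/2$ distinct tokens, let $\rho$ be admissible, and let $\eta\le1/4$. With probability at least $1-3\sqrt\eta$ over the model, every scheme with decoders in $\Psi$ and $\delta+\lambda/T\le E_0(\rho)/4$ has
$$\epsilon\ \ge\ \log\frac n2-\frac2\ell\log\frac{4\rho\log N}{E_0(\rho)}.$$
For $0<\delta\le\beta$, the exponential mechanism with the unmodified model has error at most $\delta$ and budget $\log n+\log(2\beta\ell/\delta)$.

## 7 Discussion and Future Work

**Trained Models.** We have not proved the lower bound for any trained LLM. Some assumption beyond the values of $H$ and $D$ is necessary. The walk on $\mathbb Z_n$ with increments drawn from $p^*$ has the same entropy and redundancy as the shuffled model. Yet it admits perfect privacy with $N=n$: the server starts at zero, and the client adds its last prompt token to each output. A testable condition that excludes such structure would be valuable.

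**Fresh Sampling.** Definition 1 measures accuracy after the key is fixed, and our models have positive entropy. For deterministic generation, the side-information idea of [11] gives more privacy. The client stores the answers to $k-1$ decoys, and the server returns the sum of all $k$ answers modulo $n$. Theorem 4 shows that stored answers stop helping once responses must be freshly sampled.

**Computation.** Our lower bound does not address computational security. We also leave open whether an efficient token-wise scheme reaches the threshold $H+kD$ for fixed $k$.

## 8 Conclusion

For random language models and an unbounded server, the privacy of accurate covariant obfuscation is determined by the output vocabulary. In the regimes studied here, each additional candidate prompt multiplies the required vocabulary by $e^D$, and decoys with a public model transformation attain this limit.

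## Appendix A. Proof of the Lower Bound

Write $E_0=E_0(\rho)$, $\alpha=1/(1+\rho)$ and $c(a)=\mathbb E\,p(a)^\alpha$. Define
$$L_u(a)=\frac{p_u(a)^\alpha}{c(a)},\qquad w_u(a)=e^{E_0}p_u(a)L_u(a)^{-\rho}=e^{E_0}p_u(a)^\alpha c(a)^\rho.$$
Then $\mathbb E L_u(a)=1$ for each $a$, and $\mathbb E\sum_aw_u(a)=1$.

### A.1 Regular Prompts

For a prompt $x$ and a response prefix $v$ of length $0\le|v|\le T$, put
$$G_x(v)=\sum_{y\in V^T\text{ extending }v}\ \prod_{t>|v|}w_{(x,y_{<t})}(y_t),\qquad U_x(v)=e^{|v|E_0}f_x(v)\,G_x(v).$$
Call $x$ *regular* if
$$\max_vU_x(v)\le(T+1)\sqrt{n/\eta}\quad\text{and}\quad\sum_yf_x(y)^{1+\rho}\le\eta^{-1}e^{-\rho TH_\rho}.\tag{4}$$

**Lemma 1.** Each prompt is regular with probability at least $1-2\eta$.

*Proof.* The sum in (4) has mean $e^{-\rho TH_\rho}$, so the second condition fails with probability at most $\eta$.

For the first condition, Jensen's inequality gives $c(a)^\rho\le\nu(a)^{1-\alpha}$ and $\sum_a\nu(a)^2\le\mathbb E\sum_ap(a)^2=e^{-H_1}$. Hölder's inequality and admissibility then give
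$$\Big(\sum_aw_u(a)\Big)^2\le e^{2E_0}\le e^{H_1}\le n,\qquad \mathbb E\sum_aw_u(a)^2\le e^{2E_0-H_1}\le1.$$

For $|v|<T$ we have $G_x(v)=\sum_aw_{(x,v)}(a)G_x(va)$. The variables $G_x(va)$ have mean one and are independent of one another and of the row at $(x,v)$. Let $M_j$ be the second moment of $G_x(v)$ when $|v|=T-j$. Separating diagonal and off-diagonal terms gives $M_j\le M_{j-1}+n$. Since $M_0=1$, we get $M_j\le(T+1)n$.

The variables $f_x(v)$ and $G_x(v)$ depend on disjoint rows, and $\mathbb E\sum_{|v|=t}f_x(v)^2=e^{-tH_1}$. Therefore
$$\mathbb E\sum_vU_x(v)^2\le\sum_{t=0}^Te^{t(2E_0-H_1)}(T+1)n\le(T+1)^2n.$$
By Markov's inequality, the first condition also fails with probability at most $\eta$. ∎

### A.2 Deleting Fitted Paths

Consider distinct prompts $x_1,\dots,x_k$ with $1\le k\le K$, and decoders $\psi_1,\dots,\psi_k\in\Psi$. For $r\in[N]^T$, let $C(r)$ be the set of the $kT$ distinct contexts $(x_i,\psi_i(r)_{<t})$. For such a context $u$, let $a_u(r)=\psi_i(r)_t$ be the token that follows it. For a set $B$ of contexts, define
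$$Z(B)=\sum_{r\in[N]^T}\ \prod_{u\in C(r)\setminus B}L_u(a_u(r)).$$

**Lemma 2.** With probability at least $1-\eta$, every such choice of prompts and decoders admits a union $B$ of fewer than $m$ sets $C(r)$ with $Z(B)\le eN^T$.

*Proof.* Fix the choice. For a sequence $r_1,\dots,r_m$, put $B_j=C(r_1)\cup\dots\cup C(r_j)$, with $B_0=\varnothing$. Consider
$$\Sigma=\sum_{r_1,\dots,r_m}\ \prod_{j=1}^m\ \prod_{u\in C(r_j)\setminus B_{j-1}}L_u(a_u(r_j)).$$
Each summand involves at most $KmT$ rows, each exactly once. It therefore has mean one, and $\mathbb E\Sigma=N^{Tm}$.

If no suitable $B$ exists, then $Z(B_{j-1})>eN^T$ for every $j\le m$ and all $r_1,\dots,r_{j-1}$. Summing successively over $r_m,\dots,r_1$ gives $\Sigma>e^mN^{Tm}$. This has probability at most $e^{-m}$.

There are at most $(n^\ell e^\sigma+1)^K\le\eta e^m$ choices, so a union bound completes the proof. ∎

### A.3 Proof of Theorem 1

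Assume the event of Lemma 2 and fix $Q$. If no regular prompt has positive score, the claim is just $\mathrm{Ent}(Q)\le T\log N$. Otherwise, take distinct regular prompts $x_1,\dots,x_k$ of positive score, with $1\le k\le K$. Choose decoders $\psi_i$ attaining $\delta_Q(x_i)$, and take $B$ from Lemma 2. Define
$$\Phi_i(y)=\sum_{t:\ (x_i,y_{<t})\notin B}\log L_{(x_i,y_{<t})}(y_t).$$
The first inequality of (1) gives
$$\mathrm{Ent}(Q)+\sum_{i=1}^k\mathbb E_{\psi_iQ}\Phi_i\le\log Z(B)\le T\log N+1.\tag{5}$$

Fix $i$. The set $\{v:(x_i,v)\in B\}$ is closed under taking prefixes. It has at most $(m-1)T$ elements, all of length below $T$. Let $\mathcal F$ consist of the minimal prefixes outside this set. Then $|\mathcal F|\le mTn$, and every $y\in V^T$ extends exactly one $v\in\mathcal F$. For that $v$, the terms of $\Phi_i(y)$ are those with $t>|v|$. By (4),
$$\sum_yf_{x_i}(y)e^{-\rho\Phi_i(y)}=e^{-TE_0}\sum_{v\in\mathcal F}U_{x_i}(v)\le e^{-TE_0}\,\frac{2mT^2n^2}{\eta}\le e^{-TE_0+\lambda-1}.$$
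Apply the second inequality of (1) to $-\rho\Phi_i$. Since $\rho\le1$,
$$\mathbb E_{\psi_iQ}\Phi_i\ge\frac{TE_0-T\delta_Q(x_i)-\lambda+1}{\rho}\ge Ts_Q(x_i)+1.$$
Substituting into (5) gives
$$\mathrm{Ent}(Q)+T\sum_{i=1}^ks_Q(x_i)\le T\log N-(k-1).\tag{6}$$
For $k=K$, the left side is positive and the right side is not. Hence fewer than $K$ regular prompts have positive score. Applying (6) to all of them proves the theorem. ∎

### A.4 Proof of Corollary 1

By Lemma 1 and Markov's inequality, the irregular prompts have $P$-mass at most $\sqrt\eta$, except with probability $2\sqrt\eta$. The client's decoder lies in $\Psi$, so $\mathbb E\,\delta_Q(X)\le\delta$. The attack succeeds with probability $\mathbb E[\mathbf 1_{X\text{ regular}}\,s_Q(X)]/\log N$. Finally,
$$\rho\,\mathbf 1_{X\text{ regular}}\,s_Q(X)\ge\mathbf 1_{X\text{ regular}}\,E_0-\delta_Q(X)-\lambda/T.$$
Taking expectations gives the bound. ∎

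## Appendix B. Proofs for the Constructions

### B.1 Sampling from a Random Table

**Lemma 3.** Let $\mu,p_1,\dots,p_k$ be positive distributions on a finite set. Put $\mathbf p=p_1\otimes\dots\otimes p_k$ and $W=\mathbf p/\mu^{\otimes k}$. Let $\Gamma_1,\dots,\Gamma_M$ be pairwise independent with law $\mu^{\otimes k}$. Given this table, choose an index $J$ with probability proportional to $W(\Gamma_J)$, and let $q_i$ be the conditional law of $\Gamma_J(i)$. For $A>0$, put
$$\Delta=2\Pr_{z\sim\mathbf p}[W(z)>A\,p_i(z_i)]+\sqrt{A/M}.$$
Then $\mathbb E\,\mathrm{TV}(q_i,p_i)\le\Delta$, and the unconditional law of $\Gamma_J$ is within total variation distance $\Delta$ of $\mathbf p$.

*Proof.* Define the random measure
$$\omega(z)=\frac1M\sum_{r=1}^MW(\Gamma_r)\,\mathbf 1_{\Gamma_r=z}.$$
Its mean is $\mathbf p$. Let $S$ be its total mass and $F$ its $i$-th marginal, so that $q_i=F/S$.

Write $F=F'+F''$, where $F'$ collects the terms with $W(z)\le Ap_i(z_i)$. Pairwise independence gives $\mathrm{Var}\,F'(a)\le Ap_i(a)^2/M$. Summing standard deviations yields $\mathbb E\|F'-\mathbb EF'\|_1\le\sqrt{A/M}$. Also $\mathbb E\|F''-\mathbb EF''\|_1\le2\,\mathbb E\|F''\|_1$, which is the first term of $\Delta$. Thus $\mathbb E\|F-p_i\|_1\le\Delta$.

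Both conclusions now follow from
$$\|F/S-F\|_1=\|\omega/S-\omega\|_1=|1-S|\le\|F-p_i\|_1.\qquad∎$$

### B.2 Proof of Theorem 2

Condition on the prompts and on $I=i$. The tuples $(\psi_1(r),\dots,\psi_k(r))$, for $r\in[N]^T$, are pairwise independent with law $(\mu^{\otimes T})^{\otimes k}$. Apply Lemma 3 on $V^T$ with $p_j=f_{X^j}$, $M=N^T$ and $A=N^Te^{-\gamma T}$. After averaging over the prompts, $\log(W(z)/p_i(z_i))$ has the law of $\Theta$. ∎

### B.3 Proof of Theorem 3

Fix $I=i$, and put
$$\log A=k\bar D+\beta\sqrt{2k\log(1/\zeta)}+\beta.$$
Each group has $M=\lfloor N/T\rfloor\ge A/\zeta^2$ tokens. A *history* consists of the $k$ prompts and the $k$ decoded prefixes. For a history $h$, let $\Delta(h)$ be the bound of Lemma 3 for its $k$ rows, capped at one.

First consider $k$ independent runs of the original model. At step $t$, the variables $\log\big(p_{(X^j,Y^j_{<t})}(Y^j_t)/\mu(Y^j_t)\big)$ are independent over $j$. They lie in $[-\beta,\beta]$ and have mean at most $\bar D$. The quantity $\log(W/p_i)$ is their sum over $j\ne i$, plus $-\log\mu(Y^i_t)\le\beta$. By Hoeffding's inequality, it exceeds $\log A$ with probability at most $\zeta$. So $\mathbb E\Delta(h)\le3\zeta$ at every step of this ideal process.

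In the real process, the history before step $t$ is independent of the labels in group $t$. By Lemma 3, its transition law, averaged over those labels, is within $\Delta(h)$ of the ideal transition law. By induction, the real and ideal histories after $t$ steps are within total variation distance $3\zeta t$. Hence $\mathbb E\Delta(h)\le3\zeta t$ for the real history before step $t$.

Now condition on the table and the prompts. Couple reading $i$ with a sample of $f_{X^i}$, using a maximal coupling at each step until they first differ. By the first conclusion of Lemma 3, the averaged probability of a first difference at step $t$ is at most $3\zeta t$. Summing over $t\le T$ gives at most $3T^2\zeta$. ∎

## Appendix C. Proofs for the Security Analysis

### C.1 From Total Variation to KL Error

**Lemma 4.** Let $F,F',q$ be distributions on $V^T$, where all entries of $F$ and $F'$ are at least $e^{-\beta T}$. If $\tau=\mathrm{TV}(q,F')$, then
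$$\mathrm{KL}(q\|F)\le\mathrm{KL}(F'\|F)+\tau(1+3\beta T).$$

*Proof.* Write $q=(1-\tau)q_0+\tau q_1$ with $(1-\tau)q_0=\min(q,F')$. By convexity,
$$\mathrm{KL}(q\|F')\le(1-\tau)\log\frac1{1-\tau}+\tau\beta T\le\tau(1+\beta T).$$
Moreover, $\mathrm{KL}(q\|F)=\mathrm{KL}(q\|F')+\mathbb E_q\log(F'/F)$. Since $|\log(F'/F)|\le\beta T$, the last term is at most $\mathrm{KL}(F'\|F)+2\tau\beta T$. ∎

### C.2 Proof of Theorem 4

**(a)** Let $x$ be regular, and let $q=\psi Q$ attain $\delta_Q(x)$. Applying (1) to $\rho\log f_x$ and using (4) gives
$$\rho\,\mathbb E_q\log f_x\le T\delta_Q(x)-\rho TH_\rho+\lambda.$$
Since $\mathrm{Ent}(Q)\ge\mathrm{Ent}(q)=-\mathbb E_q\log f_x-T\delta_Q(x)$, we obtain
$$\frac{\mathrm{Ent}(Q)}T\ge H_\rho-\frac{2\delta_Q(x)+\lambda/T}{\rho}.\tag{7}$$

Because $H+(k+1)D>\log N$, we can fix an admissible $\rho$ and then $\delta_0>0$ such that
$$H_\rho+\frac{(k+1)E_0(\rho)-(k+3)\delta_0}{\rho}>\log N.$$
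Take $\eta=1/T$, so that $\lambda=o(T)$. If $k+1$ regular prompts had $\delta_Q(x)\le\delta_0$, then Theorem 1 and (7) would contradict this inequality for large $T$.

So at most $k$ such prompts exist, and the server guesses uniformly among them. As in Appendix A.4, the irregular prompts have $P$-mass $o(1)$ with probability $1-o(1)$. By Markov's inequality, $\Pr[\delta_Q(X)>\delta_0]\le\delta/\delta_0$. This proves (a).

**(b)** Since $H+kD<\log N$, choose a positive dyadic $\mu$ and $\gamma>0$ with
$$H+kD+k\,\mathrm{KL}(\nu\|\mu)<\log N-\gamma.$$
Averaged over the model, the successive pairs of row and sampled token in one run are i.i.d., and the token has law $\nu$. By the law of large numbers, $\Theta/T$ converges in probability to
$$\mathrm{Ent}(\nu)+\mathrm{KL}(\nu\|\mu)+(k-1)\big(D+\mathrm{KL}(\nu\|\mu)\big)=H+kD+k\,\mathrm{KL}(\nu\|\mu).$$
The bound of Theorem 2 therefore has mean $o(1)$ over the model, so it is $o(1)$ with probability $1-o(1)$. Lemma 4 with $F'=F=f_X$ gives error $o(1)$, and (2) bounds $g$. ∎

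### C.3 Proof of Theorem 5

Since $\sigma\ge N\log n$, the hypotheses give $\log N=o(T)$. With $\eta=1/T$, we have $\lambda=o(T)$.

**Lower bound.** In the first case, let $\bar\delta\to0$ be the error bound. Apply Corollary 1 with $\rho=\sqrt{\bar\delta+\lambda/T}$, which is eventually admissible, and use $E_0(\rho)/\rho\to D$.

In the shuffled case, substitution gives
$$E_0(\rho)=\rho\log n-(1+\rho)\log\sum_ap^*(a)^{1/(1+\rho)}=\delta_\rho+\rho R_\rho.$$
Corollary 1 then yields $g\log N\ge R_\rho-o(1)$.

**Upper bound.** In the first case, use the token-wise scheme for $f$ with $\mu=\nu$. For fixed $t$, the variables $\mathbb E_{Y\sim f_x}\mathrm{KL}(p_{(x,Y_{<t})}\|\nu)$ lie in $[0,\beta]$, have mean $D$, and are uncorrelated over $x$. Their $P$-average has variance at most $\beta^2\chi$. Chebyshev's inequality and a union bound over $t$ give $|\bar D-D|\le T^{-1/2}$, except with probability $\beta^2T^2\chi=o(1)$.

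In the shuffled case, use the token-wise scheme for the model $f'$ obtained from $f$ at temperature $1+\rho$, with uniform $\mu$. Raising the temperature does not decrease the smallest entry of a row. Here $\bar D=R_\rho>0$, and $\mathrm{KL}(f'_x\|f_x)=T\delta_\rho$ for every $x$.

In both cases, take $\zeta=T^{-3}$ and the largest $k$ allowed by Theorem 3. Since $\log T=o(\log N)$, we have $k=(1+o(1))\log N/R$. Theorem 3 and Lemma 4 give error at most $\delta^*+O(1/T)$. Finally, $k=o(T)$ implies $k^2\chi\to0$, so (2) gives $g\le(1+o(1))/k$. ∎

### C.4 Proof of Corollary 2

Let $\mathcal U$ be the support of $P$, so that $|\mathcal U|\ge(n/2)^\ell$. Any two of its elements are within distance $\ell$, since the positions can be corrected one at a time. Fix $x_0\in\mathcal U$. By Cauchy–Schwarz, any guess $\hat X$ satisfies
$$\Pr\nolimits_x[\hat X=x]^2\le e^{\epsilon\ell}\,\Pr\nolimits_{x_0}[\hat X=x].$$
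Averaging over $x\in\mathcal U$ gives $g^2\le e^{\epsilon\ell}/|\mathcal U|$. Corollary 1 gives $g\ge E_0(\rho)/(4\rho\log N)$, and the lower bound on $\epsilon$ follows.

The exponential mechanism sends $x'$ with probability proportional to $e^{-\epsilon d(x,x')}$. By symmetry, its normalizer is constant on each orbit of the vocabulary permutations. The triangle inequality therefore shows that it has budget $\epsilon$. At most $(\ell n)^j$ prompts lie at distance $j$ from $x$. For $\epsilon=\log(2\beta\ell n/\delta)$, the prompt thus changes with probability at most
$$\sum_{j\ge1}\Big(\frac{\delta}{2\beta}\Big)^j\le\frac\delta\beta.$$
A changed prompt contributes at most $\beta$ to the per-token KL divergence, so the error is at most $\delta$. ∎
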